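\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,mathtools,cite}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}

\title{Near-Minimax Output Feedback Adaptive Optimal Control for Compact Classes of Affine Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Output-feedback reinforcement learning controllers for nonlinear systems are usually certified locally, under an excitation condition, and with no bound on their cost. This paper considers input-constrained control-affine systems whose Lipschitz dynamics and initial state lie in a known compact class. The linearizations at the origin are assumed to be uniformly accurate, stabilizable, and detectable, and the state penalty is Lipschitz and positive definite. A critic-only controller that learns from finitely many simulated trajectories is shown to come arbitrarily close to the smallest worst-case infinite-horizon regret of any regular causal output feedback, whenever that regret is finite. Regular controllers include Lipschitz dynamic controllers and sampled-data controllers with arbitrary discontinuous update rules. The state, the estimation error, and the weight error converge exponentially, and sufficiently small measurement noise with a known bound yields a proportional ultimate bound. No rank condition, global observer, differentiable value function, or small initial condition is needed. For analytic systems, the optimal regret is given by an open-loop formula. The critic is very large, so the result identifies what is attainable and does not provide an efficient algorithm.
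\end{abstract}

\section{Introduction}

Model-based reinforcement learning (MBRL) approximates an optimal controller by evaluating the Bellman error (BE) along simulated trajectories, which avoids exciting the physical system \cite{staf}. When only outputs are measured, the learned policy is typically evaluated at the state of an observer \cite{self}. Ogri, Mahmud, Bell, and Kamalapurkar \cite{ogri} develop such an architecture for input-constrained control-affine systems with a general output matrix. Their main result \cite[Theorem~2]{ogri} is local uniform ultimate boundedness of the state, the estimation error, and the critic weight error. It requires a known model, an exponentially convergent observer, a continuously differentiable value function, a gain condition, and a rank condition that cannot be checked in advance. Subsequent results add state constraints \cite{safe1} and unknown drift \cite{safe2} within the same type of analysis. Such an analysis neither bounds the cost nor determines the sets of initial states that can be regulated.

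Stronger conclusions are available in other settings. With state feedback, local exponential stability and a suboptimality bound are obtained in \cite{hamzi}, and finite abstractions are shown to approach the optimal cost in \cite{reissig}. With output feedback, separation principles hold for uniformly observable systems \cite{teel,atassi} and for contracting systems \cite{gokhale}. Semiglobal practical stabilization under weaker observability is established in \cite{shim}, and the existence of abstract regulators for analytic systems is characterized in \cite{sontag}. These results do not give the best achievable cost when information about the state is unavailable or must be paid for.

In principle, that cost is described by dynamic programming over information states \cite{bertsekas,helton}, which are infinite-dimensional in general. Explicit bounds are known for finite families of linear systems \cite{rantzer}. The closest precursor of the present analysis is the theory of finite-horizon guidance with incomplete information \cite{osipov,kryazhimskii}. In particular, \cite{kryazhimskii} shows that idealized noise-free strategies and noise-tolerant strategies are equally powerful when the set of initial states is finite.

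In this paper, the observer of \cite{ogri} is replaced by a bank of simulated trajectories, and the critic is defined on input-output records. Three results are obtained for compact classes of Lipschitz systems that satisfy Assumptions~\ref{a1} and \ref{a2}.
\begin{enumerate}
\item On every finite horizon, the noise-free performance of any regular causal controller can be matched, up to an arbitrarily small loss, by a controller that tolerates noise (Theorem~\ref{t1}). The class of plants and initial states may be infinite-dimensional. An example shows that regularity cannot be weakened to existence and uniqueness of closed-loop solutions.
\item Whenever some regular controller has a finite worst-case cost, a sufficiently fine critic-only controller achieves exponential regulation with nearly the best worst-case regret (Theorem~\ref{t2}). Relative to \cite[Theorem~2]{ogri}, the rank condition and the differentiability of the value function are removed, the model may be uncertain, and the observer condition is reduced to detectability of the linearization. Neither the admissible sets of initial states nor the limiting regret can be improved by a regular controller.
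\item For analytic classes, the optimal regret is the value of an open-loop problem over sets of indistinguishable scenarios (Theorem~\ref{t3}). If all scenarios are distinguishable and the known-model, state-feedback optimal cost is finite and continuous, that cost is recovered to any accuracy.
\end{enumerate}
The results concern the control problem of \cite{ogri}, not its least-squares update law, and they use far more weights.

Section~\ref{s2} states the problem and Section~\ref{s3} develops the estimator. Section~\ref{s4} treats noise tolerance, Section~\ref{s5} designs the critic, and Section~\ref{s6} analyzes the closed loop. Examples and conclusions follow in Sections~\ref{s7} and \ref{s8}.

\section{Problem Formulation}\label{s2}

Consider the system
\begin{equation}\label{plant}
\dot x=F_\theta(x,u)\coloneqq f_\theta(x)+g_\theta(x)u,\qquad x(0)=x_\theta,\qquad y=Cx+d,
\end{equation}
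with state $x\in\R^n$, measurable input $u$ taking values in $\cU\coloneqq[-\bar\lambda,\bar\lambda]^m$, output $y\in\R^q$, and continuous measurement noise $d$. The output is scaled so that $\|C\|\le1$. The \emph{scenario} $\theta$ specifies the dynamics and the initial state. It is unknown, but belongs to a known set $\Theta$. The state must remain in a bounded open set $\cS$ that contains the origin and every $x_\theta$. In the setting of \cite{ogri}, only $x_\theta$ varies and $d=0$.

Let $\phi(t;\theta,u)$ denote the solution of \eqref{plant}. As in \cite{ogri,abukhalaf}, the cost on $[0,t]$ is
\[
J_t(\theta,u)\coloneqq\int_0^t Q(\phi(\tau;\theta,u))+U(u(\tau))\,d\tau,\qquad
U(u)\coloneqq2\sum_{j=1}^m R_{jj}\int_0^{(u)_j}\bar\lambda\tanh^{-1}(v/\bar\lambda)\,dv,
\]
where $R$ is diagonal and positive definite. The function $U$ is continuous and convex on $\cU$, is nondecreasing in each $|(u)_j|$, and satisfies $u^{\mathrm T}Ru\le U(u)\le2u^{\mathrm T}Ru$. Let $J(\theta,u)$ equal $J_\infty(\theta,u)$ if the trajectory stays in $\cS$, and $+\infty$ otherwise. The optimal cost for a known scenario is $V^*(\theta)\coloneqq\inf_uJ(\theta,u)$.

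\begin{assum}\label{a1}
For some $M\ge1$ and all $\theta\in\Theta$ and $u\in\cU$, the functions $F_\theta(\cdot,u)$ and $g_\theta$ are bounded by $M$ and $M$-Lipschitz. The function $Q$ is $M$-Lipschitz, $Q(0)=0$, and $\underline Q(r)\coloneqq\inf_{\|x\|\ge r}Q(x)>0$ for $r>0$. The set $\Theta$ is a compact metric space, and
\[
\|x_\theta-x_{\theta'}\|+\sup_{x\in\R^n,\,u\in\cU}\|F_\theta(x,u)-F_{\theta'}(x,u)\|\le\dist(\theta,\theta').
\]
\end{assum}

\begin{assum}\label{a2}
As $x\to0$, $f_\theta(x)=A_\theta x+o(\|x\|)$ uniformly in $\theta$. With $B_\theta\coloneqq g_\theta(0)$, each pair $(A_\theta,B_\theta)$ is stabilizable and each pair $(A_\theta,C)$ is detectable.
\end{assum}

\begin{remark}\label{r1}
Only the values of the data on the closure of $\cS$ matter. Hence, Jacobian bounds on a neighborhood of that set give the global bounds of Assumption~\ref{a1} after a cutoff.

Assumption~\ref{a2} follows from the hypotheses used in \cite{ogri} if, in addition, $f(x)=Ax+O(\|x\|^2)$ and $Q$ dominates a positive definite quadratic near the origin. Indeed, the observer of \cite{ogri} linearizes to a matrix of the form $A-L'C$, which is Hurwitz by the decay inequality $\dot V_e\le-2\alpha V_e$, $V_e=e^{\mathrm T}Pe$, used there. If $w$ were a left eigenvector of $A$ with $w^*B=0$ and an eigenvalue of nonnegative real part, then $\frac{d}{dt}|w^*x|\ge-c(Q+U)$ near the origin, for some $c>0$. Integration along optimal trajectories would give $|w^*x|\le cV^*(x)$, which contradicts $\nabla V^*(0)=0$.
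\end{remark}

A \emph{controller} is a map $\kappa$ from continuous output signals to inputs such that $\kappa(y)$ on $[0,t]$ depends, up to null sets, only on $y$ on $[0,t]$. A \emph{$\nu$-solution} for $\theta$ on $[0,t]$ is a pair $(u,y)$ with $u=\kappa(y)$ and $\|y-C\phi(\cdot;\theta,u)\|\le\nu$ on $[0,t]$.

\begin{definition}
A controller is \emph{regular} if, for every $t\ge0$ and every $M$-Lipschitz signal $y$ on $[0,t]$, there is a $\tau>0$ such that $\kappa$ is continuous on the set of $M$-Lipschitz extensions of $y$ to $[0,t+\tau]$, from the uniform norm to the $L^1$ norm.
\end{definition}

No continuity with respect to the past and no uniformity of $\tau$ is required. Controllers described by locally Lipschitz differential equations are regular, including that of \cite{ogri} with a smooth basis. So are sampled-data controllers that select the next sampling instant and the intervening input as arbitrary functions of the past.

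Fix a continuous benchmark $b:\Theta\to\R_{\ge0}$. The choice $b=0$ measures worst-case cost. If $V^*$ is finite and continuous, the choice $b=V^*$ measures the loss due to not knowing $\theta$. The \emph{optimal regret} $\rho^*$ is the infimum of all $\rho$ for which there is a regular controller whose $0$-solutions satisfy
\[
\phi(t;\theta,u)\in\cS,\qquad J_t(\theta,u)\le b(\theta)+\rho,\qquad\text{for all }\theta\in\Theta,\ t\ge0,
\]
with $\inf\emptyset=\infty$. The goal is to learn, whenever $\rho^*<\infty$, a controller that regulates \eqref{plant} exponentially with a regret close to $\rho^*$.

\section{State Estimator}\label{s3}

Away from the origin, the state is estimated by discarding simulated trajectories that disagree with the measurements. Fix an integer horizon $T\ge1$ and a sampling period $h$ with $1/h\in\mathbb N$, and let $\bar k\coloneqq T/h$. Select scenarios $\theta_1,\dots,\theta_N\in\Theta$ such that every $\theta\in\Theta$ has an index $i$ with
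\begin{equation}\label{net}
\dist(\theta,\theta_i)\le\frac{h\,e^{-MT}}{1+T}.
\end{equation}
By Gronwall's inequality, this index satisfies
\begin{equation}\label{shadow}
\|\phi(t;\theta,u)-\phi(t;\theta_i,u)\|\le h\qquad\text{for all inputs }u\text{ and }t\le T.
\end{equation}

Inputs are held at values $v_l\in\cU_h\coloneqq\cU\cap h\mathbb Z^m$ on $[lh,(l+1)h)$, with $v_0=0$. The sample $y(lh)$ is rounded to a nearest point $\eta_l$ of the lattice $(h/\sqrt q)\mathbb Z^q$, with an error of at most $h$. For any sequence $s=(\eta_0,v_0,\dots,v_{k-1},\eta_k)$ of such symbols, with $1\le k\le\bar k$, let $u_s$ be the held input and let $x_i\coloneqq\phi(\cdot;\theta_i,u_s)$ be the \emph{extrapolation trajectories}. Define
\[
I(s)\coloneqq\{i:\|Cx_i(lh)-\eta_l\|\le3h\text{ for }l=0,\dots,k\}.
\]
The sequence $s$ is a \emph{record} of length $k$ if $I(s)\ne\emptyset$. There are finitely many records. If $k<\bar k$, then for each $v\in\cU_h$ at least one extension $(s,v,\eta)$ is a record.

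If $\|d\|\le h$, the index in \eqref{shadow} is never discarded, so every observed sequence is a record. The estimate $\hat x$ is the extrapolation trajectory with the smallest index that has not been discarded, and $e\coloneqq x-\hat x$.

Near the origin, finitely many Luenberger observers are used instead. The switching rule in the next lemma follows the idea of \cite{fu}.

\begin{lemma}\label{l1}
Under Assumptions~\ref{a1} and \ref{a2}, there are constants $c_1\ge1$, $\gamma>0$, and $r_1\in(0,1]$, with $\{\|x\|\le c_1r_1\}\subset\cS$, such that the following hold for the dynamics $F_\theta$ of every $\theta\in\Theta$.
\begin{enumerate}
\item[(a)] Let $0<r\le r_1$. If $\|x(t_1)\|\le r$, $\|Cx\|\le r$ on $[t_1,t_2]$, and $\|u\|_{L^2[t_1,t_2]}\le r$, then $\|x\|\le c_1r$ on $[t_1,t_2]$.
\item[(b)] Let $r>0$, $\nu\ge0$, and $r+\nu\le r_1$. There is a regular controller, independent of $\theta$, with an estimate $\hat x$, such that $\|x(0)\|\le r$ and $\|d\|\le\nu$ imply, for all $t\ge0$,
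\[
\|x(t)\|+\|\hat x(t)\|+\|u(t)\|\le c_1(re^{-\gamma t}+\nu),\qquad\int_0^tQ(x)+U(u)\,d\tau\le c_1(r+\nu t).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $B_\theta$ is continuous in $\theta$. So is $A_\theta$, as a uniform limit of continuous difference quotients. For each $\theta$, select $K$ and $L$ such that $A_\theta-B_\theta K$ and $A_\theta-LC$ are Hurwitz, and define the candidate controller
\[
\dot{\hat x}=A_\theta\hat x+B_\theta u+L(y-C\hat x),\qquad u=-\bar\lambda\tanh(K\hat x/\bar\lambda).
\]
For scenarios close to $\theta$ and small $(x,\hat x)$, the closed loop is a Hurwitz linear system perturbed by $Ld$ and by a term bounded by an arbitrarily small multiple of $\|(x,\hat x)\|$. A quadratic Lyapunov function gives $c\ge1$ and $\gamma,r_0>0$ such that $\hat x(t_0)=0$ and $\|x(t_0)\|+\nu\le r_0$ imply
\begin{equation}\label{p1}
\|x(t)\|+\|\hat x(t)\|\le c\big(e^{-\gamma(t-t_0)}\|x(t_0)\|+\nu\big).
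\end{equation}
For the same scenarios $\theta'$ and any input, write
\[
\dot x=(A_\theta-LC)x+LCx+g_{\theta'}(x)u+(f_{\theta'}(x)-A_\theta x).
\]
After adjusting the constants, the same argument shows that, as long as $\|x\|\le r_0$,
\begin{equation}\label{p2}
\|x(t)\|\le ce^{-2\gamma(t-t_0)}\|x(t_0)\|+c\int_{t_0}^te^{-2\gamma(t-\tau)}\big(\|u\|+\|Cx\|\big)d\tau.
\end{equation}
By compactness, there are $n_c<\infty$ candidates and common constants such that every scenario satisfies \eqref{p2}, and satisfies \eqref{p1} with at least one candidate. Such a candidate is called correct. For small $r_1$, part (a) follows from \eqref{p2}, the Cauchy--Schwarz inequality, and continuity of $x$.

For (b), let $\varsigma(t)\coloneqq re^{-\gamma t}+\nu$, so that $e^{-\gamma(t-\tau)}\varsigma(\tau)\le\varsigma(t)$ for $\tau\le t$. The candidates are tried in order, each starting from $\hat x=0$. Candidate $j<n_c$ is abandoned as soon as $\|y\|+\|\hat x\|\ge4cD^{j-1}\varsigma(t)$, where $D\ge1$ is selected below.

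Suppose that $\|x\|\le D^{j-1}\varsigma$ when candidate $j$ starts, as is true for $j=1$. If the candidate is correct, \eqref{p1} gives $\|y\|+\|\hat x\|\le3cD^{j-1}\varsigma$, so it is never abandoned. In particular, the last candidate is correct if it is reached. While candidate $j$ is active, it follows that $\|y\|+\|\hat x\|\le4cD^{j-1}\varsigma$. Hence $\|u\|+\|Cx\|\le c'D^{j-1}\varsigma$, with $c'$ independent of $D$. With $D\coloneqq c+cc'/\gamma$, \eqref{p2} yields $\|x\|\le D^j\varsigma$, which closes the induction. The use of \eqref{p1} and \eqref{p2} is justified if $2D^{n_c}r_1<r_0$. The cost bound follows by integration.

Finally, once the switches at a given time have been made, either the last candidate is active or the switching test fails strictly. No further switch then occurs on a short interval that is common to all $M$-Lipschitz extensions of $y$. Therefore, the controller is regular.
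\end{proof}

\section{Information Sets and Noise Tolerance Conditions}\label{s4}

A regular controller may exploit arbitrarily small differences between outputs, which the estimator of Section~\ref{s3} cannot resolve. This section shows that such precision does not lower the optimal regret.

\begin{definition}
Let $\nu>0$. A controller, not necessarily regular, is \emph{$(\nu,T)$-tolerant at level $\rho$} on $E\subset\Theta$ if every $\nu$-solution for $\theta\in E$ on an interval $[0,t]$, $t\le T$, satisfies
\[
\dist\big(\phi(t;\theta,u),\R^n\setminus\cS\big)\ge\nu,\qquad J_t(\theta,u)\le b(\theta)+\rho-\nu.
\]
Let $\rho_T$ be the infimum of the levels at which such a controller exists on $\Theta$ for some $\nu>0$.
\end{definition}

Fix $T$ and $\rho$. A \emph{position} $(E,u,t)$ consists of a nonempty compact set $E\subset\Theta$, a time $t\le T$, and an input $u$ on $[0,t]$. It is \emph{winning} if some controller that applies $u$ on $[0,t]$, regardless of $y$, is $(\nu,T)$-tolerant at level $\rho$ on $E$ for some $\nu>0$. Let $E^\delta$ denote the closed $\delta$-neighborhood of $E$.

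\begin{lemma}\label{l2}
Under Assumption~\ref{a1}, the following hold.
\begin{enumerate}
\item[(a)] If the trajectory of every $\theta\in E$ under $u$ stays in $\cS$ on $[0,T]$ and $J_T(\theta,u)<b(\theta)+\rho$, then $(E,u,T)$ is winning.
\item[(b)] If $(E,u,t)$ is winning, there is a $\delta>0$ such that $(E',u',t')$ is winning whenever $E'\subset E^\delta$, $t'\le t$, and $\|u'-u\|_{L^1[0,t']}\le\delta$.
\item[(c)] Let $E_\theta$ be the set of scenarios in $E$ that have the same noise-free output as $\theta$ under $u$ on $[0,t]$. If $(E_\theta,u,t)$ is winning for every $\theta\in E$, then $(E,u,t)$ is winning.
\end{enumerate}
\end{lemma}

\begin{proof}
By Gronwall's inequality and uniform continuity of $U$ and $b$, the quantities $\phi(t;\theta,u)$ and $J_t(\theta,u)-b(\theta)$ are uniformly continuous in $(\theta,u)\in\Theta\times L^1$, uniformly in $t\le T$. Part (a) follows by compactness.

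For (b), let $\kappa$ and $\nu$ show that $(E,u,t)$ is winning. Define $\kappa'(y)$ to be $u'$ on $[0,t']$ and $\kappa(y)$ afterwards, so that $\|\kappa'(y)-\kappa(y)\|_{L^1}\le\delta$ for every $y$. Let $(\kappa'(y),y)$ be a $\nu/2$-solution for $\theta'\in E'$, and select $\theta\in E$ within $\delta$ of $\theta'$. For small $\delta$, the two quantities above differ by at most $\nu/2$ between $(\theta',\kappa'(y))$ and $(\theta,\kappa(y))$. Thus $(\kappa(y),y)$ is a $\nu$-solution for $\theta$, and $\kappa'$ is $(\nu/2,T)$-tolerant on $E'$.

For (c), let $y_\theta$ be the noise-free output of $\theta$ on $[0,t]$. By (b), each $E_\theta$ has a closed neighborhood $O_\theta$ such that $(O_\theta,u,t)$ is winning, with some controller $\kappa_\theta$ and tolerance $\nu_\theta$. By compactness, there is an $a_\theta>0$ such that $\theta'\in E$ and $\|y_{\theta'}-y_\theta\|_\infty\le3a_\theta$ imply $\theta'\in O_\theta$. Select finitely many of these scenarios, indexed by $l$, such that every $y_{\theta'}$, $\theta'\in E$, is within $a_l$ of some $y_l$. Let $\nu\coloneqq\min_l\min\{a_l,\nu_l\}$.

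Apply $u$ on $[0,t]$, and then follow $\kappa_l$ for the first $l$ such that $\|y-y_l\|_\infty\le2a_l$ on $[0,t]$, or $\kappa_1$ if there is none. For a $\nu$-solution for $\theta'\in E$ that reaches time $t$, such an $l$ exists and $\theta'\in O_l$. A shorter $\nu$-solution is a solution for every $\kappa_l$, including one with $\theta'\in O_l$. In either case, the required bounds follow from those of $\kappa_l$.
\end{proof}

The proof of the next theorem is in the spirit of the stable-bridge constructions of Krasovskii and Subbotin \cite{krasovskii}.

\begin{theorem}\label{t1}
If Assumption~\ref{a1} holds, then $\rho_T\le\rho^*$ for every $T$.
\end{theorem}

\begin{proof}
Let $\rho>\rho^*$, and let $\kappa$ be a regular controller whose $0$-solutions stay in $\cS$ and satisfy $J_t<b+\rho$. Suppose, for contradiction, that the position with $E=\Theta$ and $t=0$ is not winning.

Call $(u,y,t)$ a \emph{history} if the compact information set
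\[
E(u,y,t)\coloneqq\{\theta\in\Theta:C\phi(\cdot;\theta,u)=y\text{ on }[0,t]\}
\]
is nonempty. The output of a history is $M$-Lipschitz. Call the history \emph{losing} if $(E(u,y,t),u,t)$ is not winning. Losing histories have two properties.

\emph{Extension.} If the input of a losing history is extended arbitrarily to a time $t'\le T$, its output can be extended so that the result is losing. Otherwise, Lemma~\ref{l2}(c) would make the original position winning.

\emph{Closure.} Let $(u_j,y_j,t_j)$ be losing, with $t_j\le t$ and $t_j\to t$. Suppose that $\|u_j-u\|_{L^1[0,t_j]}\to0$ and $\sup_{[0,t_j]}\|y_j-y\|\to0$, where $y$ is continuous on $[0,t]$. Every cluster point of a sequence drawn from the sets $E(u_j,y_j,t_j)$ lies in $E(u,y,t)$. The latter set is therefore nonempty, and each of its neighborhoods eventually contains the former sets. By Lemma~\ref{l2}(b), $(u,y,t)$ is losing.

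Order by extension the losing histories that satisfy $u=\kappa(y)$. There is one with $t=0$, by Lemma~\ref{l2}(c). By the closure property, every chain has an upper bound. Zorn's lemma gives a maximal element $(u,y,t)$.

If $t=T$, then $(u,y)$ is a $0$-solution for every scenario in its information set, so the position is winning by Lemma~\ref{l2}(a). Hence $t<T$. Select $\tau\in(0,T-t]$ as in the definition of regularity.

For each $j\in\mathbb N$, a losing extension $(u_j,y_j,t+\tau)$ is constructed in $j$ steps of length $\tau/j$. Let $y_j^-$ equal $y$ on $[0,t]$, and set
\[
y_j^-(t')\coloneqq y_j(\max\{t,t'-\tau/j\})\qquad\text{for }t'\ge t.
\]
At the start of each step, $y_j^-$ is already known up to the end of that step. Extend $u_j$ by $\kappa(y_j^-)$, and use the extension property to extend $y_j$.

By the Arzel\`a--Ascoli theorem, a subsequence of $y_j$ converges uniformly to some $\bar y$. The signals $y_j^-$ are $M$-Lipschitz extensions of $y$ with the same limit, so regularity gives $u_j\to\kappa(\bar y)$ in $L^1$. By the closure property, $(\kappa(\bar y),\bar y,t+\tau)$ is a losing history. This contradicts maximality.
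\end{proof}

\section{Control Design}\label{s5}

The critic selects the input until the surviving extrapolation trajectories certify that $\|x\|\le r$, where $r\in(0,r_1/2]$ is a design parameter. It also decides when to hand over to the controller of Lemma~\ref{l1}(b). Let $\bar\rho>0$ be the largest regret of interest, and let $\bar J\coloneqq\bar\rho+\max_\Theta b$.

\subsection{Value Function Approximation}

A record $s$ of length $k$ is \emph{terminal} if every $i\in I(s)$ satisfies $\|x_i(kh)\|\le r/2$ and $\dist(x_i(t),\R^n\setminus\cS)\ge2h$ on $[0,kh]$. Define the value of stopping at $s$ by
\[
G(s)\coloneqq\begin{cases}\min\Big\{\bar\rho,\ \max_{i\in I(s)}\big(J_{kh}(\theta_i,u_s)-b(\theta_i)\big)\Big\},&s\text{ terminal},\\ \bar\rho,&\text{otherwise}.\end{cases}
\]
The critic has one weight $\hat W_s$ for each record. The extrapolated BE is
\begin{equation}\label{be}
\hat\delta_s(\hat W)\coloneqq\min\{G(s),H_s(\hat W)\}-\hat W_s,\qquad
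H_s(\hat W)\coloneqq\min_{v\in\cU_h}\max_\eta\hat W_{(s,v,\eta)},
\end{equation}
where the maximum is over the extensions that are records, and $H_s\coloneqq+\infty$ at length $\bar k$. Backward recursion shows that the BEs have a unique common zero $W$, with $\|W\|_\infty\le\bar J$. Let $\tilde W\coloneqq W-\hat W$, and define the \emph{certified regret}
\[
\hat\rho\coloneqq\max\{W_s:s\text{ has length }1\}.
\]

\subsection{Update Laws for Critic Weights}

The weights evolve from arbitrary initial values according to
\begin{equation}\label{update}
\dot{\hat W}_s=k_c\,\hat\delta_s(\hat W),\qquad k_c>0,
\end{equation}
which is a continuous-time fixed-point iteration of the kind studied in \cite{borkar}. As in \cite{ogri}, learning is driven by simulated experience.

The input is zero on $[0,h)$. At time $kh$, $k\ge1$, let $s$ be the observed record. If $G(s)\le H_s(\hat W(kh))$, control passes permanently to the controller of Lemma~\ref{l1}(b), with parameters $r$ and $\nu$. Otherwise,
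\begin{equation}\label{policy}
v_k\in\operatorname*{arg\,min}_{v\in\cU_h}\max_\eta\hat W_{(s,v,\eta)}(kh)
\end{equation}
is applied, with ties broken in a fixed order. If an observed sequence is not a record, the input is set to zero from then on. The resulting controller is regular. It has a unique global closed-loop solution with every globally Lipschitz plant and every continuous noise signal.

\section{Stability Analysis}\label{s6}

The first step is to show that the critic can reproduce any tolerant controller. Let $r'\coloneqq r/(4c_1)$ and
\[
\zeta\coloneqq\min\Big\{\lambda_{\min}(R)\,r'^2,\ \frac{r'\,\underline Q(r'/2)}{2M}\Big\}.
\]
Select integers $T_1>\bar J/\underline Q(r')$ and $n_w>\bar J/\zeta$, and let $T_0\coloneqq n_wT_1$. Also define
\[
a_T\coloneqq\sqrt m\,(3\bar\lambda+T)M(1+MT)e^{MT},\qquad c_T\coloneqq(1+MT)a_T+8(M+3).
\]

\begin{lemma}\label{l3}
Let Assumptions~\ref{a1} and \ref{a2} hold and let $T\ge T_0$. If some controller $\kappa$ is $(\nu_0,T)$-tolerant on $\Theta$ at a level $\rho\le\bar\rho$, and
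\begin{equation}\label{hcond}
c_Th\le\min\{\nu_0,r/c_1\},
\end{equation}
then $\hat\rho\le\rho$.
\end{lemma}

\begin{proof}
For a record $s$ of length $k$, let $y_s$ interpolate the points $(lh,\eta_l)$ linearly, and let $w\coloneqq\kappa(y_s)$ on $[0,kh]$. Say that $s$ \emph{follows} $\kappa$ if, for $1\le l<k$, $v_l$ is the mean of $w$ over $[(l-1)h,lh]$, with each component rounded toward zero to a multiple of $h$. Every record of length $1$ follows $\kappa$. By causality, a record that follows $\kappa$ determines a next input $v_k$ for which all of its extensions $(s,v_k,\eta)$ also follow $\kappa$.

\emph{Step 1: cost and constraint.} Let $s$ follow $\kappa$, let $i\in I(s)$, and put $z\coloneqq\phi(\cdot;\theta_i,w)$. The one-step delay and the rounding give
\[
\Big\|\int_0^t(u_s-w)\,d\tau\Big\|\le\sqrt m\,(3\bar\lambda+T)h,\qquad t\le kh.
\]
Moreover,
\[
x_i(t)-z(t)=\int_0^t\big(F_{\theta_i}(x_i,u_s)-F_{\theta_i}(z,u_s)\big)d\tau+\int_0^tg_{\theta_i}(z)(u_s-w)\,d\tau.
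\]
The function $g_{\theta_i}(z(\cdot))$ is bounded by $M$ and is $M^2$-Lipschitz. Integration by parts in the last term, followed by Gronwall's inequality, gives $\|x_i-z\|\le a_Th$. The definition of $I(s)$ gives
\begin{equation}\label{outfit}
\|y_s-Cx_i\|\le(M+3)h\quad\text{on }[0,kh].
\end{equation}
By \eqref{hcond}, $(w,y_s)$ is therefore a $\nu_0$-solution of $\kappa$ for $\theta_i$. Jensen's inequality and the direction of rounding give $\int_0^{kh}U(u_s)\le\int_0^{kh}U(w)$, while the state costs differ by at most $MTa_Th\le\nu_0$. Consequently,
\begin{equation}\label{follow}
J_{kh}(\theta_i,u_s)\le b(\theta_i)+\rho\le\bar J,\qquad\dist(x_i,\R^n\setminus\cS)\ge\nu_0-a_Th\ge2h\quad\text{on }[0,kh].
\end{equation}

\emph{Step 2: existence of a terminal record.} Take a record of length $\bar k$ that follows $\kappa$, and an index $i$ that survives in it. Divide $[0,T_0]$ into $n_w$ windows of length $T_1$. By \eqref{follow}, the cost of $x_i$ on some window $[t_1,t_2]$ is less than $\zeta$. The input then has $L^2$ norm at most $r'$ on that window. Also $\|x_i\|\le r'$ there, since otherwise $\|x_i\|\ge r'/2$ on a subinterval of length $r'/(2M)$, at a cost of at least $\zeta$.

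Let $s$ be the truncation of the record at time $t_2$, and let $j\in I(s)$. Applying \eqref{outfit} to both $i$ and $j$ gives $\|Cx_j\|\le r'+2(M+3)h\le2r'$ on the window. By \eqref{follow} and $T_1\underline Q(r')>\bar J$, there is a time in the window at which $\|x_j\|\le r'$. Lemma~\ref{l1}(a), applied from that time with radius $2r'$, gives $\|x_j(t_2)\|\le2c_1r'=r/2$. Thus $s$ is terminal, and $G(s)\le\rho$.

\emph{Step 3: conclusion.} Suppose that $W_s>\rho$ for a record of length $1$. By \eqref{be}, $W_s>\rho$ implies that $G(s)>\rho$ and, below length $\bar k$, that every input $v$ has an extension with $W_{(s,v,\eta)}>\rho$. Repeatedly selecting the input prescribed by $\kappa$ produces a record of length $\bar k$ that follows $\kappa$ and has $G>\rho$ at every truncation. This contradicts Step 2.
\end{proof}

Given $\varepsilon>0$, let $\omega_b$ be the modulus of continuity of $b$, and select the design parameters, in order, so that
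\begin{gather}
r=\min\Big\{\frac{r_1}2,\frac{\varepsilon}{4c_1}\Big\},\qquad T\ge T_0,\qquad h\le\frac r2,\qquad MTh+\omega_b(h)\le\frac\varepsilon4,\qquad0\le\nu\le h,\label{design}\\
k_c\ge\frac2h\Big(\bar k+\ln\Big(1+\frac{8\bar k(\|\hat W(0)\|_\infty+\bar J)}{\varepsilon}\Big)\Big).\label{gain}
\end{gather}
These conditions can always be met, and they do not involve closed-loop signals.

\begin{theorem}\label{t2}
Let Assumptions~\ref{a1} and \ref{a2} hold, let $\bar\rho,\varepsilon>0$, and let the controller of Section~\ref{s5} satisfy \eqref{net}, \eqref{design}, and \eqref{gain}.
\begin{enumerate}
\item[(a)] The weights satisfy $\|\tilde W(t)\|_\infty\le2^{\bar k}e^{-k_ct/2}\|\tilde W(0)\|_\infty$.
\item[(b)] If $\hat\rho<\bar\rho-\varepsilon$, then for every $\theta\in\Theta$, every noise with $\|d\|\le\nu$, and all $t\ge0$, the state lies in $\cS$ and
\begin{gather}
\|x(t)\|+\|\hat x(t)\|+\|u(t)\|\le c_2e^{-\gamma t}+c_1\nu,\label{decay}\\
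J_t(\theta,u)\le b(\theta)+\hat\rho+\varepsilon+c_1\nu t.\label{cost}
\end{gather}
Here $c_1$ and $\gamma$ are the constants of Lemma~\ref{l1}, and $c_2$ depends only on the problem data and $T$. The bound \eqref{decay} also applies to $\|e(t)\|$.
\item[(c)] If $\rho^*<\bar\rho-2\varepsilon$, then $\hat\rho\le\rho^*+\varepsilon$ for all sufficiently small $h$. Hence (b) applies, and for $\nu=0$, the concatenated state $(x,e,\tilde W)$ converges to zero exponentially, uniformly over $\Theta$, with
\[
J(\theta,u)\le b(\theta)+\rho^*+2\varepsilon\qquad\text{for all }\theta\in\Theta.
\]
\item[(d)] The optimal regret satisfies $\rho^*=\sup_T\rho_T$, whether or not it is finite.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $w_0\coloneqq\|\tilde W(0)\|_\infty$. It is shown by induction that $|\tilde W_s(t)|\le2^je^{-k_ct/2}w_0$ at length $\bar k-j$. For $j=0$, $\dot{\tilde W}_s=-k_c\tilde W_s$. For $j\ge1$, the function $\min\{G(s),H_s(\cdot)\}$ is $1$-Lipschitz in the maximum norm of the weights of the next length. Thus
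\[
|\tilde W_s(t)|\le e^{-k_ct}w_0+\int_0^tk_ce^{-k_c(t-\tau)}2^{j-1}e^{-k_c\tau/2}w_0\,d\tau\le2^je^{-k_ct/2}w_0.
\]

(b) By (a) and \eqref{gain}, $\|\tilde W(t)\|_\infty\le\iota\coloneqq\varepsilon/(8\bar k)$ for $t\ge h$. Let $i$ be the index associated with the true scenario by \eqref{net}. It belongs to $I(s)$ for every observed $s$. If the controller continues from $s$ and next observes $s'$, then \eqref{policy} gives
\[
W_{s'}\le H_s(\hat W)+\iota=\min\{G(s),H_s(\hat W)\}+\iota\le W_s+2\iota,
\]
where $\hat W$ is evaluated at the decision time. If it stops at $s$, then $G(s)=\min\{G(s),H_s(\hat W)\}\le W_s+\iota$. It stops at some time $kh\le T$, at a record with
\[
G(s)\le\hat\rho+2\bar k\iota=\hat\rho+\varepsilon/4<\bar\rho.
\]
This record is therefore terminal, and $J_{kh}(\theta_i,u)\le b(\theta_i)+\hat\rho+\varepsilon/4$. By \eqref{shadow} and \eqref{design}, the true state stays in $\cS$ on $[0,kh]$, $\|x(kh)\|\le r$, and
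\[
J_{kh}(\theta,u)\le b(\theta)+\hat\rho+\varepsilon/2.
\]
Since $r+\nu\le r_1$, Lemma~\ref{l1}(b) applies from time $kh$. It keeps the state in $\cS$ and adds at most $\varepsilon/4+c_1\nu t$ to the cost, which proves \eqref{cost}. Before the handover, $\|x\|$ and $\|\hat x\|$ are at most $\sup_{z\in\cS}\|z\|+MT$, and $u$ is bounded. Together with Lemma~\ref{l1}(b), this proves \eqref{decay}.

(c) By Theorem~\ref{t1}, some controller is $(\nu_0,T)$-tolerant at level $\rho^*+\varepsilon$ for some $\nu_0>0$. Lemma~\ref{l3} applies to every $h$ that satisfies \eqref{hcond}.

(d) Theorem~\ref{t1} gives $\sup_T\rho_T\le\rho^*$. Conversely, let $\sup_T\rho_T<\rho<\infty$, and take $\bar\rho>\max\{0,\rho\}+\varepsilon$. Lemma~\ref{l3} gives $\hat\rho\le\rho$ for small $h$. The developed controller with $\nu=0$ is regular, so (b) gives $\rho^*\le\rho+\varepsilon$. Since $\rho$ and $\varepsilon$ are arbitrary, the claim follows.
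\end{proof}

\begin{remark}
The condition $\rho^*<\infty$ is necessary for any regular controller to keep the state in $\cS$ and satisfy \eqref{decay} with $\nu=0$, because \eqref{decay} bounds the cost. By (c), it is also sufficient. By (d), a controller that is not regular cannot beat $\rho^*$ if it tolerates some noise on each finite horizon. Unlike the rank condition of \cite{ogri}, the hypothesis of (b) can be checked before the plant is started.
\end{remark}

\begin{remark}
The number $N$ of extrapolation trajectories is the covering number of $\Theta$ at the radius in \eqref{net}. Against a controller with a known tolerance, \eqref{hcond} makes $h$ explicit. The resulting bounds are very large: $c_T$ is exponential in $T$, and the bound on the number of weights is $\exp(O((m+q)\bar k\ln(1/h)))$ as $h\to0$.
\end{remark}

The first corollary specializes the result to a known model and a small initial estimation error, which is the situation of \cite[Theorem~2]{ogri}. Scenarios are then identified with initial states.

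\begin{corollary}\label{c1}
Let the model be known and satisfy Assumptions~\ref{a1} and \ref{a2}. Let $V^*$ be finite and continuous on a compact set $\cK\subset\cS$, and take $b=V^*$. For every $\varepsilon>0$, there is a $\delta>0$ such that $\rho^*\le\varepsilon$ for every compact $\Theta\subset\cK$ of diameter at most $\delta$. Without noise, Theorem~\ref{t2} then gives exponential convergence with $J\le V^*(x(0))+3\varepsilon$.
\end{corollary}

\begin{proof}
For $x\in\cK$, select an input with a cost of at most $V^*(x)+\varepsilon/3$. Since the cost is finite, the trajectory at some time lies in the open ball of radius $\min\{r_1,\varepsilon/(3c_1)\}$. Apply this input until that time, and the controller of Lemma~\ref{l1}(b) afterwards. This controller is regular. By continuity, it respects the constraint and has a regret of at most $\varepsilon$ on a neighborhood of $x$ in $\cK$. Take $\delta$ smaller than a Lebesgue number of the resulting cover.
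\end{proof}

For analytic systems, the restriction on the initial uncertainty can be dropped. Call two scenarios \emph{indistinguishable} if every input gives them the same noise-free output for as long as both trajectories remain in $\cS$. The proof below uses a universal distinguishing input, an idea taken from \cite{sussmann,sontag}.

\begin{theorem}\label{t3}
Let Assumptions~\ref{a1} and \ref{a2} hold with $\Theta\subset\R^p$ carrying its usual topology. Suppose that $x_\theta$, $f_\theta(x)$, and $g_\theta(x)$ are jointly real analytic for $x\in\cS$ and $\theta$ in a neighborhood of $\Theta$. Then indistinguishability is an equivalence relation, and
\begin{equation}\label{formula}
\rho^*=\sup_{E}\ \inf_{u(\cdot)}\ \sup_{\theta\in E}\big(J(\theta,u)-b(\theta)\big),
\end{equation}
where $E$ ranges over its classes in $\Theta$. In particular, if distinct scenarios are distinguishable, then $\rho^*=\sup_\Theta(V^*-b)$.
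\end{theorem}

\begin{proof}
\emph{Step 1: indistinguishability.} Adjoin $\theta$ to the state, with $\dot\theta=0$. Following \cite{hermann}, call two augmented states equivalent if $Cx$ and all of its iterated Lie derivatives along the constant-input vector fields agree at them. This is a closed equivalence relation. Along a constant input, the differences of these functions are analytic in time, and their time derivatives are again such differences. Hence, within $\cS$, the relation is preserved in both time directions by piecewise constant inputs. By approximation, it is preserved forward in time by all inputs.

Inequivalent states are separated by piecewise constant inputs of arbitrarily short duration. Otherwise, differentiation with respect to the durations of the pieces would show that all Lie derivatives agree. Thus, indistinguishability is equivalence of the initial augmented states.

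\emph{Step 2: a short universal input.} Let $\Theta'\supset\Theta$ be a finite union of closed boxes, close enough to $\Theta$ that all of its trajectories are analytic in $\theta$ and stay in $\cS$ on $[0,\tau]$, for piecewise constant inputs and small $\tau$. Start with the empty input. If a distinguishable pair in $\Theta$ has not yet been separated, its current augmented states are inequivalent. At stage $l=1,2,\dots$, append a piecewise constant input of duration at most $2^{-l}\tau$ that separates one such pair.

The output differences obtained so far generate an ideal in the ring of germs of analytic functions on $\Theta'\times\Theta'$, and each stage strictly enlarges this ideal. The ring of germs of real analytic functions on a compact semianalytic set is Noetherian \cite{frisch}, so the process terminates. After extension by zero, the resulting input $u_\tau$ on $[0,\tau]$ separates all distinguishable pairs in $\Theta$.

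\emph{Step 3: upper bound.} Let $\rho$ exceed the right side of \eqref{formula}, and fix $T$. By Lemma~\ref{l2}(a), each class $E$ has an input $u_E$ such that $(E,u_E,T)$ is winning. By Lemma~\ref{l2}(b) and boundedness of $\cU$, there are $\delta_E,\tau_E>0$ such that $(E',u,\tau)$ is winning for all $E'\subset E^{\delta_E}$, all $\tau\le\tau_E$, and all inputs $u$ on $[0,\tau]$.

Since the relation is closed and $\Theta$ is compact, the class of every scenario sufficiently close to $E$ lies in $E^{\delta_E}$. A finite cover therefore gives one $\tau>0$ that works for all classes. Lemma~\ref{l2}(c) shows that $(\Theta,u_\tau,\tau)$ is winning, so $\rho_T\le\rho$. Theorem~\ref{t2}(d) yields $\rho^*\le\rho$.

\emph{Step 4: lower bound.} Suppose that $\rho^*<\infty$. Let $(u,y)$ be the noise-free solution produced by the controller of Theorem~\ref{t2}(c) for one member of a class $E$. It is also a solution for every other member, up to and including any first time at which that member reaches the boundary of $\cS$. By Theorem~\ref{t2}, no such time exists, and $J(\theta,u)\le b(\theta)+\rho^*+2\varepsilon$ throughout $E$. Let $\varepsilon\to0$.
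\end{proof}

\begin{corollary}\label{c2}
Let the model be known, real analytic on $\R^n$, and satisfy Assumption~\ref{a2}, and let $Q$ be locally Lipschitz and positive definite. Suppose that the observer of \cite{ogri} satisfies $\dot V_e\le-2\alpha V_e$, with $\alpha>0$, for all $x,\hat x\in\R^n$ and $u\in\cU$. Let $\Theta$ be any compact set of initial states, each of which can be driven asymptotically to the origin by an input with values in $\cU$. Then $\rho^*<\infty$ for every sufficiently large ball $\cS$, so Theorem~\ref{t2} applies regardless of the size of the initial estimation error.
\end{corollary}

\begin{proof}
By continuity, compactness, and Lemma~\ref{l1}(b), each initial state in $\Theta$ has an input with $\|x(t)\|+\|u(t)\|\le ce^{-\gamma t}$, for a common constant $c$. Under this input, the trajectory from an indistinguishable initial state solves the observer equation with zero innovation. Its distance from $x(t)$ is thus at most $c'e^{-\alpha t}$, with $c'$ independent of the pair and of $\cS$. For large $\cS$, all these trajectories stay in $\cS$ and have uniformly bounded costs. Hence the right side of \eqref{formula} is finite.
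\end{proof}

\section{Examples}\label{s7}

The following examples are analytical. In each, $Q(x)=\|x\|^2$, $R=I$, $\bar\lambda=1$, $\cS$ is a large ball, and the data are cut off as in Remark~\ref{r1}.

Two facts about the scalar system $\dot z=-z+v$, $z(0)=\pm1$, are used. First, its optimal cost $b_0$ is less than $1/2$, since the zero input costs $1/2$ and a small multiple of $-z(0)e^{-t}$ lowers the cost to first order. Second, if the same input is applied from both initial states, the parallelogram law shows that one of the two trajectories satisfies
\begin{equation}\label{blind}
\int_0^Tz^2\,dt\ge\tfrac12(1-e^{-2T}).
\end{equation}

\subsection{A two-state system without a global observer}

Let
\[
\dot z_1=-z_1+z_2u,\qquad\dot z_2=-\tfrac12\sin z_2+\vartheta u,\qquad y=z_1,
\]
where $\vartheta\in\{-1,1\}$ is unknown and the initial state lies in an arbitrary compact set. For $u=0$, the points $(0,0)$ and $(0,2\pi)$ are equilibria with the same output. No observer can therefore converge for all inputs on a set that contains both.

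The linearization is Hurwitz. The first two Lie derivatives of the output along the input vector field are $z_2$ and $\vartheta$, so all scenarios are distinguishable. Applying $u=-\vartheta\operatorname{sgn}z_2$ until $z_2=0$, and zero afterwards, shows that $V^*$ is bounded. For any continuous $b\ge V^*$, Theorems~\ref{t2} and \ref{t3} give noise-free exponential regulation with $J\le b+2\varepsilon$.

\subsection{A system with a positive optimal regret}

Let $\dot z_1=-z_1+\mu z_2$, $\dot z_2=-z_2+u$, and $y=z_1$, with initial states $(0,\pm1)$ and $b=V^*$. For $\mu=0$, \eqref{formula} and \eqref{blind} give $\rho^*=\frac12-b_0>0$, although a copy of the plant is an exponentially convergent observer. Such an observer therefore does not make the state-feedback optimum attainable.

For $\mu>0$, $\rho^*=0$. However, the output generated from the zero initial state is within $\mu$ of both true outputs under any common input. Noise of size $\mu$ can thus force \eqref{blind}, while $V^*\to b_0$ as $\mu\to0$. The noise level compatible with near-optimal regret cannot be bounded below in terms of $M$ and $\varepsilon$ alone.

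\subsection{The role of regularity}

Let $\xi\in\R^4$, let the input be $(v,w)\in[-1,1]^5$, and consider
\[
\dot z_1=-z_1+z_2\psi_a(\xi),\qquad\dot z_2=-z_2+v,\qquad\dot\xi=-\xi+w,\qquad y=(z_1,\xi),
\]
where $\psi_a(\xi)\coloneqq\max\{0,\mu\|\xi\|^2-\|\xi-\|\xi\|a\|\}$ and $0<\mu<1/4$. A scenario consists of a unit vector $a\in\R^4$ and the value $z_2(0)=\pm1$, and the other states start at zero. Both assumptions hold. Take $b=b_0$, and fix $T\ge1$ such that the right side of \eqref{blind} exceeds $b_0$.

For small $\mu$, $\rho^*>0$. To see this, note that the zero input gives $\rho^*<\infty$, and run the controller of Theorem~\ref{t2}(c) with the measurement $z_1$ replaced by zero. The resulting curve $\xi$ is $4$-Lipschitz and satisfies $\|\xi\|\le2$. Suppose that $\psi_a(\xi(t))>0$ at a time $t\le T$ with $2^{-j}<\|\xi(t)\|\le2^{1-j}$. Then $a$ is within $10\mu2^{-j}$ of the direction of $\xi$ at the nearest point of a time grid with spacing $\mu4^{-j}$. The set of all such $a$ has spherical measure
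\[
O\Big(\sum_{j\ge0}T\mu^{-1}4^j(\mu2^{-j})^3\Big)=O(T\mu^2).
\]
For small $\mu$, some $a$ lies outside this set. The run is then a solution on $[0,T]$ for both signs of $z_2(0)$, and \eqref{blind} gives $\rho^*\ge\frac12(1-e^{-2T})-b_0>0$.

Now define a different controller. Suppose that, on some initial open interval, the measurements satisfy $\xi=(1-e^{-t})a'$ for a unit vector $a'$, and $z_1$ has a constant nonzero sign. In that case, apply $w=a'$ on $[0,\tau]$ and $w=0$ afterwards, and let $v$ be a $\tau$-optimal input of the scalar system for that sign. In every other case, apply $(w)_1=-1$ if $(\xi)_1\ge0$ and $(w)_1=1$ otherwise, with the remaining inputs zero.

This map is causal. The second rule has no solution on an interval of positive length, since it forces $(\xi)_1\equiv0$ and then $(\dot\xi)_1=-1$. Under the first rule, $z_1$ vanishes initially unless $a'=a$, in which case it has the sign of $z_2(0)$. Every scenario therefore has exactly one noise-free solution, and its cost is $b_0+O(\tau)$. Theorem~\ref{t1} would thus be false if regularity were replaced by existence and uniqueness of solutions, because $\sup_T\rho_T=\rho^*>0$.

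\section{Conclusion}\label{s8}

A critic-only output-feedback controller is constructed for compact classes of Lipschitz, input-constrained, control-affine systems with uniformly accurate, stabilizable, and detectable linearizations. Whenever a regular causal controller has a finite worst-case cost, the construction achieves exponential regulation in the absence of noise and approaches the optimal regret, without an excitation condition. For analytic classes, the optimal regret is determined by the sets of indistinguishable scenarios.

The number of weights and the adaptation gain are far too large for direct implementation, and the tolerated noise level can be very small. Whether comparable guarantees can be obtained with a critic of moderate size, under additional structure, is left open.

\end{document}
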